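# How Deep Must Partition Inequalities Be? Worst Case Gaps of Cutting Planes for Single Product Lot-Sizing with Changeovers and Stationary Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the single product discrete lot-sizing problem with a changeover cost $K\ge0$, a setup cost $s>0$ and a holding cost $h>0$, all constant over time. We ask what is lost when Sastry's partition inequalities are confined to their last $r$ demand intervals. In the worst case over demand patterns and $K$, the relative gap is exactly $\max(0,1-rh/s)$. In particular, $\lceil s/h\rceil$ intervals close the gap, which proves a conjecture of Sastry in a sharp form. The whole $r$th Chvátal–Gomory closure has exactly the same worst case gap. After $r$ rounds of lift-and-project cuts the worst case gap is still 100%. After $r$ rounds of split cuts it is at most $2^{1-r}$, and this bound is tight to within a factor of four as $s/h\to\infty$.

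---

A machine that makes one unit per period can get through a spell without demand in two ways that avoid a new changeover. It can stay set up and idle, or it can build stock and shut down. The linear programming relaxation escapes both costs by keeping a small fraction of the machine running. Sastry (1991) introduced partition inequalities to cut off such solutions. Each starts from the constraint that $q$ units be made by the $q$th demand, and replaces some production variables by setup and changeover variables. We call the number of demand intervals through which the replacements reach back the *depth* of the inequality.

Sastry remarks that depth one suffices when the setup cost is at most the holding cost, and conjectures that the full family suffices for larger constant setup costs. In his single product experiments, depth one left gaps of 8% to 11%, and inequalities of depth at most five left none. This suggests two questions. What does each additional unit of depth buy? Could general purpose cuts buy more?

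We answer both questions for one product and stationary costs. Table 1 gives the worst case of the relative gap $(v(IP)-v(R))/v(IP)$ for several relaxations $R$. The worst case is over all demand patterns and changeover costs, with $s$, $h$ and $r\ge1$ fixed.

**Table 1. Worst case gaps**

| Cuts added to the linear relaxation | Worst case gap |
|---|---|
| Partition inequalities of depth at most $r$ | $\max(0,\,1-rh/s)$ |
| $r$ rounds of all Chvátal–Gomory cuts | $\max(0,\,1-rh/s)$ |
| $r$ rounds of all split cuts | between $2^{-r-1}-(3r+1)h/s$ and $2^{1-r}$ |
| $r$ rounds of all lift-and-project cuts | $1$ |

Thus, in the worst case, one demand interval is worth exactly one round of Chvátal–Gomory cuts. At most $rT$ explicit inequalities achieve the bound over a horizon of $T$ periods. Closing the gap on every instance takes exactly $\lceil s/h\rceil$ Chvátal–Gomory rounds, but only $(1+o(1))\log_2(s/h)$ split rounds.

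Section 1 discusses related work and Section 2 defines the relaxations. Sections 3 and 4 prove the upper bounds, and Section 5 proves the lower bounds.

## 1. Literature

Magnanti and Vachani (1990) found the inequalities of depth one. Sastry (1991) and Magnanti and Sastry (2002) extended them to arbitrary depth.

The closest result to ours is that of van Eijl and van Hoesel (1997). For the model in which a machine that is set up must produce, they give a partial linear description that is exact under Wagner–Whitin costs. The staircase inequalities of Section 3 are the counterparts of their inequalities and are special partition inequalities, so we do not claim them as new. Pochet and Wolsey (1994) give a related description for uncapacitated production with start-ups. Our costs are more special than theirs. However, the present model has both a capacity and idle setups, and the price of idling turns out to determine the depth required. Van Vyve and Wolsey (2006) study the related idea of truncating extended formulations.

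Chvátal (1973), Cook, Kannan and Schrijver (1990) and Balas, Ceria and Cornuéjols (1993) introduced the three general families of cuts that we compare. Our lower bounds use the inductive method of Chvátal, Cook and Hartmann (1989), in which a point survives a round because nearby points survived the previous round. See also Cornuéjols and Li (2002) and Buresh-Oppenheim et al. (2006). Singh and Talwar (2010) bound the gaps of Chvátal–Gomory closures for hypergraph matching and other problems.

Proposition 2 concerns a mixing inequality in the sense of Günlük and Pochet (2001). For such inequalities, Dash and Günlük (2009) prove a linear upper bound on the rank, and Dey (2011) proves a logarithmic lower bound on the split rank. Our proof of Theorem 2 shares Dey's idea that a split can only divide a set of integer points in two. Here we must also allow splits on the stock variables and keep track of the size of the gap.

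We know of no earlier result that determines the gap of every Chvátal–Gomory closure for a lot-sizing model.

## 2. Problem Formulation

There are $T$ periods, with unit demands in periods $t_1<\dots<t_n=T$. Put $t_0=0$, and let $D_i$ be the demand in periods 1 through $i$. A period without demand is *empty*. The variables $w_i$, $y_i$ and $z_i$ denote production, setup and changeover, with $y_0=0$. We write

$$I_i=\sum_{t\le i}w_t-D_i,\qquad e_i=y_i-w_i$$

for stock and idle time. We also write $z(a,b)=\sum_{i=a}^b z_i$, and similarly $e(a,b)$. The problem is

$$\text{Minimize}\quad U=\sum_{i=1}^T\,(Kz_i+sy_i+hI_i) \tag{1}$$

subject to

$$I_i\ge0\ \text{ for all } i,\qquad I_T=0, \tag{2}$$

$$0\le w_i\le y_i\le1,\qquad 0\le z_i\le 1,\qquad z_i\ge y_i-y_{i-1}\quad\text{for all } i, \tag{3}$$

with all variables integer. Sastry charges $h(T-i)$ for production in period $i$. This differs from the holding cost in (1) by a constant, which we leave out when measuring gaps.

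Let $P$ be the polytope (2)–(3). We call its integer points *schedules*, and denote their convex hull by $C$ and their least cost by $v(IP)$. For a relaxation $R$, let $v(R)$ be the minimum of $U$ over $R$. For fixed $s,h>0$, the *worst case gap* is

$$\Gamma(R)=\sup\frac{v(IP)-v(R)}{v(IP)},$$

taken over all horizons, demand patterns and $K\ge0$.

A *partition inequality* is a valid inequality

$$\sum_{W}w_i+\sum_{Y}y_i+\sum_{Z}c_iz_i+\sum_{YZ}(y_i+c_iz_i)+\sum_{WZ}(w_i+c_iz_i)\ge q,$$

where the five sets partition $\{1,\dots,t_q\}$ and the $c_i$ are positive integers. It has *depth at most $r$* if $q\le r$ or $W\supseteq\{1,\dots,t_{q-r}\}$. Let $PI(r)$ be the set of points of $P$ that satisfy all partition inequalities of depth at most $r$.

One round of general purpose cuts acts on a polytope $R$ as follows.

- **Chvátal–Gomory.** Keep the points $p$ with $cp\ge\lceil\min_{p'\in R}cp'\rceil$ for every integer vector $c$.
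- **Split.** Keep the points that lie, for every integer vector $c$ and integer $c_0$, in the convex hull of $\{p\in R: cp\le c_0\text{ or }cp\ge c_0+1\}$.
- **Lift-and-project.** Proceed as for splits, using only unit vectors $c$ and $c_0=0$.

Starting from $P$, we denote the results of $r$ rounds by $CG(r)$, $SP(r)$ and $LAP(r)$. All are compact convex sets containing $C$.

## 3. Valid Inequalities

### 3.1 Staircase Inequalities

Suppose that demands occur in periods 3, 5 and 8. The inequality

$$w_1+(y_2+z_3)+(y_3+z_4+z_5)+(y_4+z_5+z_6+z_7+z_8)\ge3 \tag{4}$$

has one bracket for each demand. Each bracket starts one period after the previous one, and it can vanish only if the machine is off from that period until its demand.

In general, call $(a,k)$ a *cell* if $a$ is an empty period, $k\ge1$ and $D_a+k\le n$. The *staircase inequality* of the cell is

$$I_{a-1}+\sum_{l=1}^k u_l\ge k,\qquad\text{where } u_l=y_{a+l-1}+z(a+l,\,t_{D_a+l}). \tag{5}$$

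Note that $t_{D_a+l}\ge a+l$.

**Proposition 1.** *Inequality (5) holds on $CG(k)$.*

**Proof.** We use induction on $k$, starting from $I_{a-1}\ge0$ for $k=0$. By induction and $u_k\ge0$, the left side of (5) is at least $k-1$ on $CG(k-1)$.

Suppose it equals $k-1$ at some point of $CG(k-1)$. Then $u_k=0$, so by (3) nothing is produced in periods $a+k-1$ through $t_{D_a+k}$. The stock constraint at $t_{D_a+k}$ now gives

$$I_{a-1}+\sum_{l=1}^{k-1}w_{a+l-1}\ge k.$$

Since $w_{a+l-1}\le u_l$, the left side of (5) is at least $k$, a contradiction. Its minimum over $CG(k-1)$ therefore exceeds $k-1$, and rounding up gives (5). □

In particular (5) is valid. It is a partition inequality with $q=D_a+k$, $W=\{1,\dots,a-1\}$, $Y=\{a\}$, $YZ=\{a+1,\dots,a+k-1\}$ and $Z=\{a+k,\dots,t_q\}$. Its depth is $k$. There are at most $rT$ staircase inequalities of depth at most $r$.

### 3.2 Nested Windows

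The brackets in (4) slide forward in time. The same inequality can be written with nested sums of changeover variables:

$$I_4+e(2,4)+z(5,5)+z(3,8)\ge2.$$

Our upper bounds rest on this second form.

Define the *date* of the cell $(a,k)$ to be $a+k-1$, and its *window sum* to be

$$\omega(a,k)=z(a+1,\,t_{D_a+k}).$$

Fix a date $\tau$. Let $a_1>a_2>\cdots$ be the empty periods up to and including $\tau$, and put $k_l=\tau-a_l+1$. Exactly $l$ of the periods $a_l,\dots,\tau$ are empty, so

$$D_{a_l}+k_l=D_\tau+l. \tag{6}$$

Hence the cells of date $\tau$ are the pairs $(a_l,k_l)$ with $l\le n-D_\tau$. Their window sums $\omega_l=z(a_l+1,t_{D_\tau+l})$ satisfy $0\le\omega_1\le\omega_2\le\cdots$ on $P$. We put $\omega_0=0$.

**Lemma 1.** *The staircase inequality of the cell $(a_m,k_m)$ is*

$$I_\tau+e(a_m,\tau)\ \ge\ \sum_{l=1}^m(1-\omega_l). \tag{7}$$

**Proof.** Write $a=a_m$, $k=k_m$ and $q=D_a+k$. By (6),

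$$I_{a-1}+\sum_{i=a}^{\tau}y_i-k=I_\tau+e(a,\tau)-m.$$

It remains to check that $\sum_{l\le k}u_l$ and $\sum_{l\le m}\omega_l$ have the same coefficient on each $z_i$. For $i\le a$ both are zero. For $a<i\le\tau$ both equal $(i-a)-(D_{i-1}-D_a)$, the number of empty periods from $a$ through $i-1$. For $i>\tau$ both equal $(q-D_{i-1})^+$. □

Because the windows are nested, split cuts can locate the first nonzero window sum by bisection.

**Proposition 2.** *Let $(a_m,k_m)$ be a cell of date $\tau$, and let $E=I_\tau+e(a_m,\tau)$. Suppose $r\ge1$ and $0\le l_0<l_1<\dots<l_b\le m$ with $b+1\le2^{r-1}$. Then every point of $SP(r)$ with $\omega_{l_0}=0$ satisfies*

$$E\ \ge\ l_0+\sum_{i=1}^b(l_i-l_{i-1})(1-\omega_{l_i}). \tag{8}$$

**Proof.** First let $b=0$, and write $l=l_0$. Since $E\ge0$, we may assume $l\ge1$. The point is a convex combination of points of $P$ with $y_\tau\in\{0,1\}$. Each of them has $\omega_l=0$, so its $y$ is nonincreasing from $a_l$ through $t_{D_\tau+l}$.

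- If $y_\tau=0$, the next $l$ demands are met from stock, so $I_\tau\ge l$.
- If $y_\tau=1$, then $y_i=1$ for $a_l\le i\le\tau$, so $I_\tau+e(a_l,\tau)=I_{a_l-1}+l\ge l$.

In both cases $E\ge l$.

Now let $b\ge1$, so that $r\ge2$, and use induction on $r$. Put $j=\lceil(b+1)/2\rceil$. The lists $l_0,\dots,l_{j-1}$ and $l_j,\dots,l_b$ are nonempty and have at most $2^{r-2}$ members each. The point is a convex combination of points of $SP(r-1)$ that have $\omega_{l_0}=0$ and either $\omega_{l_j}=0$ or $\omega_{l_j}\ge1$.

If $\omega_{l_j}=0$, all earlier window sums vanish, and (8) is the inequality for the second list. If $\omega_{l_j}\ge1$, the terms of (8) with $i\ge j$ are nonpositive, and (8) follows from the inequality for the first list. □

## 4. From Fractional Solutions to Schedules

We now build a schedule from the changeover variables alone. Rounding cumulative sums at a common random threshold is a standard device; see Bertsimas, Teo and Vohra (1999). Let

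$$g_k=\min(s,hk)-\min(s,h(k-1)),\qquad k\ge1.$$

**Lemma 2.** *For any nonnegative vector $z$ with $z(1,t_1)\ge1$,*

$$v(IP)\ \le\ sn+Kz(1,T)+\sum_{\text{cells }(a,k)}g_k\,(1-\omega(a,k))^+.$$

**Proof.** Choose $\theta$ uniformly in $(0,1]$. Mark demand $q$ if the interval $(z(1,t_{q-1}),\,z(1,t_q)]$ contains a point of $\theta+\mathbb Z$. Demand 1 is always marked, and the expected number of marks is at most $z(1,T)$. A *lot* consists of a marked demand and the consecutive unmarked demands that follow it.

For an empty period $a$, let $\nu_a$ be the largest $k\ge0$ such that demands $D_a+1,\dots,D_a+k$ exist and are unmarked. The event $\nu_a\ge k$ requires that an interval of length at least $\omega(a,k)$ miss $\theta+\mathbb Z$. Its probability is therefore at most $(1-\omega(a,k))^+$.

Consider a lot consisting of demands $q',\dots,q''$. For the empty periods $a$ between $t_{q'}$ and $t_{q''}$ we have $\nu_a=q''-D_a$, which is nonincreasing in $a$. Let $b$ be the first of these periods with $h\nu_b\le s$. Turn the machine on at $t_{q'}$, keep it on, and produce just in time before $b$. Then make the remaining $\nu_b$ units in periods $b,\dots,b+\nu_b-1$ and turn the machine off. If there is no such $b$, produce just in time through $t_{q''}$. In either case the run ends by $t_{q''}$, so different lots do not conflict.

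Each empty period of the run before $b$ incurs the idle cost $s$. Unit $D_b+l$ is made in period $b+l-1$, so its time in stock equals the number of empty periods from $b$ through $t_{D_b+l}$. The holding cost of the lot is thus $h\sum\nu_a$, summed over its empty periods $a\ge b$.

The whole schedule therefore costs

$$sn+K\cdot(\text{number of marks})+\sum_{a\text{ empty}}\min(s,h\nu_a).$$

Since $\min(s,h\nu_a)=\sum_{k\le\nu_a}g_k$, taking expectations proves the lemma. □

**Lemma 3.** *Let $0<\beta\le1$, and let $p\in P$ satisfy $z(1,t_1)\ge1$. Suppose that for every date $\tau$ and every cell $(a_m,k_m)$ of that date with $k_m\le\lceil s/h\rceil$,*

$$I_\tau+e(a_m,\tau)\ \ge\ \sum_{l=1}^m(\beta-\omega_l)^+. \tag{9}$$

*Then*

$$h\sum_iI_i+s\sum_ie_i\ \ge\ \sum_{\text{cells }(a,k)}g_k\,(\beta-\omega(a,k))^+, \tag{10}$$

*and $U(p)\ge\beta\,v(IP)$.*

**Proof.** Fix an integer $\rho$ with $0\le\rho\le\lceil s/h\rceil$. For each $\tau$, take (9) for the largest $m$ with $k_m\le\rho$, or take $I_\tau\ge0$ if there is no such cell. Each $e_i$ occurs in at most $\rho$ of these inequalities, so their sum gives

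$$\sum_iI_i+\rho\sum_ie_i\ \ge\sum_{(a,k):\,k\le\rho}(\beta-\omega(a,k))^+. \tag{11}$$

Now let $\rho=\lceil s/h\rceil$ and $\lambda=s/h-\rho+1\in(0,1]$. Then $g_k$ equals $h$ for $k<\rho$, equals $\lambda h$ for $k=\rho$, and vanishes for $k>\rho$. Adding $\lambda h$ times (11) for $\rho$ to $(1-\lambda)h$ times (11) for $\rho-1$ gives (10).

Finally, $U(p)=sn+Kz(1,T)+h\sum I_i+s\sum e_i$. Lemma 2 applied to $z/\beta$, together with (10), gives $\beta\,v(IP)\le U(p)$. □

The condition $z(1,t_1)\ge1$ follows from (2)–(3) if $t_1=1$. Otherwise it follows from $z_1\ge y_1$ and the staircase inequality of the cell $(1,1)$.

**Proposition 3.** *Let $r\ge1$. If $p\in P$ satisfies the staircase inequalities of depth at most $r$, then $U(p)\ge\min(1,rh/s)\,v(IP)$.*

**Proof.** Suppose $s\le rh$. We verify (9) with $\beta=1$. Let $m'\le m$ be the largest index with $\omega_{m'}<1$. If $m'=0$, then (9) is trivial. Otherwise it follows from (7) for $m'$ and $e\ge0$. Lemma 3 gives $U(p)\ge v(IP)$.

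Suppose $s>rh$. Let $U'$ and $v'(IP)$ refer to the setup cost $rh$ in place of $s$. On $P$ we have $U\ge U'\ge(rh/s)U$. By the first case,

$$U(p)\ge U'(p)\ge v'(IP)\ge(rh/s)\,v(IP).\qquad\square$$

Thus the linear program with the staircase inequalities of depth at most $\lceil s/h\rceil$ has an integer optimal solution. This proves Sastry's conjecture for the single product problem.

**Proposition 4.** *For $r\ge1$, $v(SP(r))\ge(1-2^{1-r})\,v(IP)$. If $s/h\le2^{r-1}-1$, then $v(SP(r))=v(IP)$.*

**Proof.** The case $r=1$ is trivial, so let $H=2^{r-1}\ge2$. Since $m\le k_m$, Proposition 2 with $l_i=i$ shows that $SP(r)$ satisfies all staircase inequalities of depth at most $H-1$. The second assertion now follows from Proposition 3.

For the first assertion we verify (9) with $\beta=1-1/H$ at any point of $SP(r)$. Put $l_0=0$, and for $1\le i\le H-1$ let $l_i$ be the largest $l\in\{0,\dots,m\}$ with $\omega_l\le i/H$. Repeated indices contribute nothing to (8), so (8) holds for this list. For $l_{i-1}<l\le l_i$ we have $\omega_l\ge(i-1)/H$, and hence

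$$1-\omega_{l_i}\ \ge\ 1-i/H\ \ge\ \beta-\omega_l\ \ge\ 0.$$

For $l>l_{H-1}$ we have $(\beta-\omega_l)^+=0$. So (8) implies (9), and Lemma 3 applies. □

## 5. Worst Case Gaps

All our lower bounds use one family of instances. A plan that produces in lots of size $Q$ has a sawtooth stock level. Averaging the $Q$ phases of this plan flattens the sawtooth, after which the linear relaxation can lower the stock to zero. We measure how much stock each round of cuts forces back in.

Take positive integers $Q\ge2$, $L$, $B$, $N$ and $M\ge LQ$. The horizon consists of

- an *opening zone* of $2N$ periods, then
- $BQ$ *stages* of $M$ periods each, then
- a *closing zone* of $2N$ periods.

There is a demand in each of the last $N$ periods of each zone, and in the last period of each stage. Thus $n=2N+BQ$. The last $LQ$ periods of each stage are divided into $L$ *slots* of $Q$ consecutive periods.

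A *pattern* is a pair $\alpha=(f,b)$ with phase $f\in\{0,\dots,Q-1\}$ and slot number $b\in\{1,\dots,L\}$. Let $\mathcal A$ be the set of all patterns. For $x\in[0,1]^{2N}$, define the point $p(\alpha,x)$ as follows.

- Set $w=y=1$ in slot $b$ of stages $f+1,\ f+1+Q,\ \dots,\ f+1+(B-1)Q$.
- Set $y=1$ in both zones. Produce $x_i$ in the $i$th period of the opening zone, and $1-x_i$ in the $i$th period of the closing zone.
- Set $z=1$ in the first period of each zone and of each slot used.

All other variables are zero. For a nonempty set $A\subseteq\mathcal A$, let $p(A,x)$ be the average of $p(\alpha,x)$ over $\alpha\in A$. Put $J(x)=\sum_ix_i-N$.

Pattern $(f,b)$ makes $\lceil(j-f)/Q\rceil$ lots in the first $j$ stages. Hence the stock of $p(A,x)$ at the end of stage $j$ is

$$I^j=J(x)+\frac1{|A|}\sum_{(f,b)\in A}\big[\big((f-j)\bmod Q\big)-f\big],\qquad 0\le j\le BQ. \tag{12}$$

Here stage 0 means the opening zone, and $I^0=J(x)$. If $A=\mathcal A$, then $I^j=J(x)$ for every $j$.

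**Lemma 4.** *If $I^j\ge0$ for all $j$, then $p(A,x)\in P$. If $J(x)\ge Q$, then $p(A,x)\in C$.*

**Proof.** Constraints (3) and $I_T=0$ hold by construction. Stock cannot rise in a demand period and cannot fall in an empty period. So it is enough to check the stock at the ends of the zones and stages, which proves the first assertion.

If $J(x)\ge Q$, then $x$ is a convex combination of 0–1 vectors $x'$ with $J(x')\ge Q$. By (12), each $p(\alpha,x')$ is a schedule. □

**Lemma 5.** *Let $0<\sigma\le s$ and $\kappa=\sum_{j\ge0}(\sigma-hj)^+$. Fix $Q,L,B,N$ and $x$. If $p(\mathcal A,x)$ lies in the relaxation $R\subseteq P$ for every $M\ge LQ$, then*

$$\Gamma(R)\ \ge\ 1-\frac{hJ(x)}{\sigma}-\frac{\kappa(B+2)}{\sigma BQ}.$$

**Proof.** Take $K=(M-1)\kappa$. We first show that every schedule costs at least $(M-1)\sigma BQ$.

Let $\mu_j$ be the number of consecutive stages, starting with stage $j$, that contain no changeover. For each of the $M-1$ empty periods $a$ of stage $j$, the cells $(a,k)$ with $k\le\mu_j$ have window sum zero. A schedule satisfies all staircase inequalities, and hence satisfies (10) with $\beta=1$. Therefore

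$$U\ \ge\ Kz(1,T)+(M-1)\sum_{j=1}^{BQ}\min(s,h\mu_j)\ \ge\ Kz(1,T)+(M-1)\sum_{j=1}^{BQ}\big[\sigma-(\sigma-h\mu_j)^+\big].$$

Cut the sequence of stages after every stage that contains a changeover. The opening zone also contains a changeover, so there are at most $z(1,T)$ pieces. Within a piece the $\mu_j$ are distinct nonnegative integers. Thus $\sum_j(\sigma-h\mu_j)^+\le\kappa z(1,T)$, and $U\ge(M-1)\sigma BQ$.

The point $p(\mathcal A,x)$ has $\sum z_i=B+2$ and $\sum y_i=4N+BQ$. Its stock is $J(x)$ outside the zones and slots. In the remaining periods, whose number does not depend on $M$, its stock is at most $n$. Its cost is therefore $M[\kappa(B+2)+hJ(x)BQ]+O(1)$. Let $M\to\infty$. □

### 5.1 Partition Inequalities and Chvátal–Gomory Cuts

**Lemma 6.** *Suppose $x\in\{0,\frac12,1\}^{2N}$ has at least $2Q+2r+2$ coordinates equal to $\frac12$, and $J(x)\ge r$. Then $p(\mathcal A,x)\in CG(r)$.*

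**Proof.** The case $r=0$ follows from Lemma 4. Let $r\ge1$, let $c$ be an integer vector, and let $\delta$ be the minimum of $cp$ over $CG(r-1)$. Up to an additive constant, $cp(\mathcal A,x)$ equals $\pi x$ for an integer vector $\pi$.

Suppose two fractional coordinates have $\pi_i\ne0$. Round each in the direction that lowers $\pi x$. This lowers $cp$ by at least 1 and $J$ by at most 1. By induction the new point is in $CG(r-1)$, so $cp(\mathcal A,x)\ge\delta+1>\lceil\delta\rceil$.

Otherwise at most one fractional coordinate has $\pi_i\ne0$. Round it, if it exists, so as to lower $\pi x$, and raise all other fractional coordinates to 1. This does not increase $cp$, and it makes $J\ge Q$. By Lemma 4 some schedule $p'$ has $cp'\le cp(\mathcal A,x)$. Since $cp'$ is an integer and $cp'\ge\delta$, we again have $cp(\mathcal A,x)\ge\lceil\delta\rceil$. □

**Theorem 1.** *For all $s,h>0$ and $r\ge1$,*

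$$\Gamma(PI(r))=\Gamma(CG(r))=\max(0,\ 1-rh/s).$$

**Proof.** Both relaxations satisfy the staircase inequalities of depth at most $r$, the second by Proposition 1. Proposition 3 gives the upper bound.

For the lower bound take $L=B=1$ and $N=Q+2r+1$. Let the first $r$ and last $r$ coordinates of $x$ equal 1, and let the others equal $\frac12$. Then $J(x)=r$, and $p=p(\mathcal A,x)$ lies in $CG(r)$ by Lemma 6.

We show that $p$ also lies in $PI(r)$. For $j\ge1$, its stock at $t_j$ is at least $\min(r,n-j)$. Indeed, this stock is at least $J(x)$ in the opening zone and the stages. In the closing zone it is the sum of the last $n-j$ coordinates of $x$.

Consider a partition inequality of depth at most $r$ with right side $q$.

- If $q>r$, the terms $w_1,\dots,w_{t_{q-r}}$ already sum to at least $q$ at $p$.
- If $q\le r$, take the schedule that makes $q$ units in one run in periods $1,\dots,q$, and makes every later unit in its demand period. In periods up to $t_q$, each of its variables is at most the corresponding variable of $p$. The inequality is valid and has nonnegative coefficients, so $p$ satisfies it.

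Lemma 5 with $\sigma=s$ now shows that both gaps are at least $1-rh/s-3\kappa/(sQ)$. Let $Q\to\infty$. □

**Corollary 1.** *For every $k\ge1$, some staircase inequality of depth $k$ has Chvátal rank exactly $k$.*

**Proof.** Take $s=kh$. Lemmas 5 and 6, used as above with $r=k-1\ge0$, give an instance on which $CG(k-1)$ has a positive gap. By Proposition 3, some staircase inequality of depth at most $k$ fails on $CG(k-1)$. By Proposition 1, its depth and its rank both equal $k$. □

### 5.2 Split Cuts

A disjunction can separate the patterns into groups that need different amounts of stock. We therefore need room to adjust $J(x)$.

Call $x$ *$r$-free* if it has at least $N+4r$ fractional coordinates, and these all have the same value $\xi$, where

$$|\xi-\tfrac12|\le\tfrac14-2Qr/N.$$

To *shift $x$ by $\Delta$* is to change all its fractional coordinates equally, so that $J$ changes by $\Delta$. The definition has the following immediate consequence.

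**Shift property.** *Let $x$ be $r$-free with $r\ge1$. If we fix at most four fractional coordinates at 0 or 1, and then shift by $\Delta$ with $|\Delta|\le2Q$, the result is $(r-1)$-free.*

Moreover, for given $Q$, $r$ and $J_0$, the vector with all coordinates equal to $\frac12+J_0/(2N)$ has $J(x)=J_0$ and is $r$-free once $N$ is large.

In this subsection $L=1$. We write $\bar f(A)$ for the average phase in $A$.

**Lemma 7.** *If $x$ is $r$-free and*

$$J(x)\ \ge\ \bar f(A)-\frac{|A|}{2^{r+1}}+3r+\frac12, \tag{13}$$

*then $p(A,x)\in SP(r)$.*

**Proof.** Let $r=0$. The residues in (12) are distinct, so their average is at least $(|A|-1)/2$. Hence $I^j\ge0$ for all $j$, and Lemma 4 applies.

Let $r\ge1$, and consider a disjunction $cp\le c_0$ or $cp\ge c_0+1$. We can write $cp(\alpha,x)=\gamma_\alpha+\pi x$, where $\gamma_\alpha$ and $\pi$ are integer and $\pi$ does not depend on $\alpha$. Fixing at most four fractional coordinates at 0 or 1 lowers $J$ by at most 3. By induction, every vector $x'$ obtained in this way has $p(A,x')\in SP(r-1)$.

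*Case 1: at least four fractional coordinates have $\pi_i\neq0$.* Choose four of them. By convexity, the point remains in $SP(r-1)$ whatever values in $[0,1]$ these four coordinates take. If $p(A,x)$ satisfies the disjunction, we are done. Otherwise form two points, one by adding $\frac14\operatorname{sign}\pi_i$ to each of the four coordinates and one by subtracting it. These moves raise and lower $cp$ by at least 1. Both points therefore satisfy the disjunction, and $p(A,x)$ is their midpoint.

*Case 2: at most three fractional coordinates have $\pi_i\ne0$.* The vector $x$ is a convex combination of the vectors $x'$ obtained by fixing those coordinates at 0 or 1. It suffices to treat one such $x'$. The number $\pi x'$ is an integer and is unchanged by shifts.

Let $A_1$ consist of the patterns in $A$ with $\gamma_\alpha+\pi x'\le c_0$, and let $A_2=A\setminus A_1$. If either set is empty, then $p(A,x')$ satisfies the disjunction. Otherwise put

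$$\lambda_i=\frac{|A_i|}{|A|},\qquad \psi_i=\bar f(A_i)-\frac{|A_i|}{2^r},\qquad \psi=\lambda_1\psi_1+\lambda_2\psi_2.$$

Since $\lambda_1|A_1|+\lambda_2|A_2|\ge|A|/2$, we have $\psi\le\bar f(A)-|A|/2^{r+1}$.

Let $x^i$ be $x'$ shifted by $\psi_i-\psi$. This shift is at most $2Q$ in absolute value, so $x^i$ is $(r-1)$-free. By (13),

$$J(x^i)=J(x')-\psi+\psi_i\ \ge\ \psi_i+3(r-1)+\tfrac12.$$

By induction, $p(A_i,x^i)\in SP(r-1)$ for $i=1,2$. Each of these two points satisfies the disjunction, and

$$p(A,x')=\lambda_1p(A_1,x^1)+\lambda_2p(A_2,x^2).\qquad\square$$

**Theorem 2.** *For all $s,h>0$ and $r\ge1$,*

$$2^{-r-1}-(3r+1)\frac hs\ \le\ \Gamma(SP(r))\ \le\ 2^{1-r}.$$

*As $s/h\to\infty$, the least $r$ with $\Gamma(SP(r))=0$ lies between $\log_2(s/h)-\log_2\log_2(s/h)-O(1)$ and $\log_2(s/h)+O(1)$.*

**Proof.** Both upper bounds follow from Proposition 4.

We may assume that the lower bound on the gap is positive. Take $Q=\lfloor s/h\rfloor+1$ and $\sigma=h(Q-1)$, so that $\kappa=\sigma Q/2$. Choose $N$ large and an $r$-free vector $x$ with

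$$J(x)=\frac{Q-1}2-\frac{Q}{2^{r+1}}+3r+\frac12.$$

Lemma 7 gives $p(\mathcal A,x)\in SP(r)$. Applying Lemma 5 and letting $B\to\infty$, we obtain

$$\Gamma(SP(r))\ \ge\ \frac12-\frac{J(x)}{Q-1}=\frac{Q/2^{r+1}-3r-\frac12}{Q-1}\ \ge\ 2^{-r-1}-(3r+1)\frac hs.$$

A zero gap therefore requires $(3r+1)2^{r+1}\ge s/h$, which gives the lower bound on $r$. □

### 5.3 Lift-and-Project Cuts

A disjunction on one variable can separate only one pattern from the others. When there are many slots, this has almost no effect.

**Lemma 8.** *Suppose that $x$ is $r$-free, $J(x)\le Q$, $|A|\ge QL/2+r$, and $I^j\ge4r/L$ for all $j$. Then $p(A,x)\in LAP(r)$.*

**Proof.** The case $r=0$ follows from Lemma 4. For $r\ge1$ the point lies in $LAP(r-1)$ by induction, so we need only consider disjunctions on its fractional variables.

Suppose the variable is a production variable in a zone, corresponding to $x_i$. Fix $x_i$ at 0 or at 1, and shift so as to restore $J$. Both resulting points lie in $LAP(r-1)$ by induction, and $p(A,x)$ is a convex combination of them.

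Otherwise the variable belongs to a slot. It then equals 1 in exactly one pattern $\alpha\in A$ and 0 in the others. Since $J(x)=I^0\ge0$, the number $\Delta=Q-J(x)$ lies in $[0,Q]$. Let $x^1$ and $x^2$ be $x$ shifted by $\Delta$ and by $-\Delta/(|A|-1)$ respectively. Then

$$p(A,x)=\frac1{|A|}\,p(\alpha,x^1)+\frac{|A|-1}{|A|}\,p(A\setminus\{\alpha\},x^2).$$

The first point on the right lies in $C$ by Lemma 4, and its stocks (12) are at most $2Q$. The stocks of the second point are therefore at least

$$\frac{4r}L-\frac{2Q}{|A|-1}\ \ge\ \frac{4(r-1)}L.$$

So the second point lies in $LAP(r-1)$ by induction. The variable equals 1 at the first point and 0 at the second. □

**Theorem 3.** *For all $s,h>0$ and $r\ge1$, $\Gamma(LAP(r))=1$.*

**Proof.** Take $B=1$, $\sigma=s$ and $L=Q\ge4r$. Choose $N$ large and an $r$-free vector $x$ with $J(x)=4r/Q$. By Lemmas 8 and 5,

$$\Gamma(LAP(r))\ge1-\frac{4rh+3\kappa}{sQ}.$$

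Let $Q\to\infty$. □

## 6. Conclusions

For one product with stationary costs, the ratio of the setup cost to the holding cost determines how deep partition inequalities must be. Depth $\lceil s/h\rceil$ closes the gap for every demand pattern and changeover cost, and no smaller depth does. For example, with the holding cost $h=20$ of Sastry's experiments, the inequalities of depth at most five are always exact if and only if $s\le100$. In the worst case, a full round of Chvátal–Gomory cuts gains no more than one additional demand interval. Split cuts reach the same depth in logarithmically many rounds.

The worst case instances have sparse demand and large changeover costs, so smaller depths may suffice when utilization and $K$ are prescribed. The exact constant in Theorem 2 remains open. So does the effect of depth with several products, where pricing the shared machine makes the setup costs vary with time.

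## References

Balas, E., S. Ceria and G. Cornuéjols (1993) A Lift-and-Project Cutting Plane Algorithm for Mixed 0-1 Programs, *Mathematical Programming*, 58, pp. 295-324.

Bertsimas, D., C. Teo and R. Vohra (1999) On Dependent Randomized Rounding Algorithms, *Operations Research Letters*, 24, pp. 105-114.

Buresh-Oppenheim, J., N. Galesi, S. Hoory, A. Magen and T. Pitassi (2006) Rank Bounds and Integrality Gaps for Cutting Planes Procedures, *Theory of Computing*, 2, pp. 65-90.

Chvátal, V. (1973) Edmonds Polytopes and a Hierarchy of Combinatorial Problems, *Discrete Mathematics*, 4, pp. 305-337.

Chvátal, V., W. Cook and M. Hartmann (1989) On Cutting-Plane Proofs in Combinatorial Optimization, *Linear Algebra and its Applications*, 114/115, pp. 455-499.

Cook, W., R. Kannan and A. Schrijver (1990) Chvátal Closures for Mixed Integer Programming Problems, *Mathematical Programming*, 47, pp. 155-174.

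Cornuéjols, G. and Y. Li (2002) On the Rank of Mixed 0,1 Polyhedra, *Mathematical Programming*, 91, pp. 391-397.

Dash, S. and O. Günlük (2009) On Mixing Inequalities: Rank, Closure, and Cutting-Plane Proofs, *SIAM Journal on Optimization*, 20, pp. 1090-1109.

Dey, S. S. (2011) A Note on the Split Rank of Intersection Cuts, *Mathematical Programming*, 130, pp. 107-124.

Günlük, O. and Y. Pochet (2001) Mixing Mixed-Integer Inequalities, *Mathematical Programming*, 90, pp. 429-457.

Magnanti, T. L. and T. Sastry (2002) Facets and Reformulations for Solving Production Planning with Changeover Costs, *Operations Research*, 50, pp. 708-719.

Magnanti, T. L. and R. Vachani (1990) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, *Operations Research*, 38, pp. 456-473.

Pochet, Y. and L. A. Wolsey (1994) Polyhedra for Lot-Sizing with Wagner-Whitin Costs, *Mathematical Programming*, 67, pp. 297-323.

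Sastry, S. T. (1991) Valid Inequalities and Facets for the Capacitated Lot-Sizing Problem with Changeover Costs, Working Paper No. 987, Indian Institute of Management, Ahmedabad.

Singh, M. and K. Talwar (2010) Improving Integrality Gaps via Chvátal-Gomory Rounding, *Proceedings of APPROX-RANDOM 2010*, pp. 366-379.

van Eijl, C. A. and C. P. M. van Hoesel (1997) On the Discrete Lot-Sizing and Scheduling Problem with Wagner-Whitin Costs, *Operations Research Letters*, 20, pp. 7-13.

Van Vyve, M. and L. A. Wolsey (2006) Approximate Extended Formulations, *Mathematical Programming*, 105, pp. 501-522.
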